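# Optimal Error Rate of Quadratic Discriminant Analysis with Unknown Covariances and Imbalanced, Partly Labeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic discriminant analysis (QDA) performs poorly when the dimension $p$ is comparable to the sample size, and worse when one class is rarely labeled. Particular plug-in rules have been repaired, but this does not tell how much of the loss is avoidable. In this paper, we compute the exact limiting error of the best affine-invariant classifier for two Gaussian classes with unknown means and covariances, for any positive proportions of labeled and unlabeled data. The covariances may be arbitrarily ill-conditioned, and may differ by a constant factor in order $\sqrt p$ directions. The same formula gives the Bayes risk over all classifiers under the conjugate prior. It shows that the sample size needed for vanishing error does not depend on the fraction of labels, and that the optimal error can jump as the sample grows. For equal means, we design a polynomial-time reweighted QDA classifier that attains the optimum whenever a scalar equation has a unique solution.

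## I. Introduction

QDA is the optimal rule for separating two known Gaussian populations. In practice it needs two estimated covariance matrices, and in high dimension their estimation noise dominates the score. Elkhalil *et al.* [2] quantified this effect for regularized QDA (R-QDA). They identified a critical regime in which the two covariances differ in order $\sqrt p$ directions. Bejaoui *et al.* [1] showed that, in this regime, imbalanced training data make R-QDA assign everything to one class. They removed the defect with class-dependent regularization and a new bias.

These results concern one family of classifiers. They leave open what the best classifier achieves, and how far unlabeled observations can replace the missing labels.

Optimality results for QDA are available under sparsity [3], [4]. The exact value of unlabeled data is known for mixtures with a common identity covariance [5]–[7]. For unequal covariances, specific kernel clustering methods were analyzed in [8], [9]. An unknown covariance makes clustering much harder even when it is common to both classes [10]. The likelihood ratios needed for an optimality theory have been computed for a bounded number of spikes and known labels [11], [12]. In the setting of [1] with unlabeled data, the number of spikes diverges, the labels are hidden, and there are order $p^2$ nuisance parameters.

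The present work solves this problem for affine-invariant classifiers, and for all classifiers under the conjugate prior. We do not evaluate the likelihood. Instead, two exact integration by parts identities show that its gradient is close to a sum of resolvents. Products of these resolvents concentrate so fast that they can be evaluated for all pairs of labelings at once. This makes it possible to use the adaptive interpolation method of Barbier and Macris [13], in the Hamilton–Jacobi form of Mourrat [14].

Section II describes the problem and the information available to a classifier. Section III states the optimal error rate, its consequences, and the proposed classifier. Section IV works out two examples. The longer proofs are in the appendices.

*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathbf X^+=\mathbf X^T(\mathbf X\mathbf X^T)^{-1}$. $H$ denotes entropy and $\Phi$ the standard normal distribution function. The constants $C,\varepsilon>0$ may change from line to line.

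## II. Discriminant analysis with unknown statistics

### A. Binary classification from labeled and unlabeled data

Observations in class $k\in\{0,1\}$ follow $\mathcal N(\boldsymbol\mu_k,\boldsymbol\Sigma_k)$ on $\mathbb R^p$, with $\boldsymbol\Sigma_k\succ0$. We observe $n+1=n_0+n_1+n_u$ independent points. Of these, $n_k$ are known to belong to class $k$. The other $n_u$ have hidden labels, independently equal to $1$ with probability $\pi\in(0,1)$. One of the unlabeled points is the test point. The vector of all labels is $\mathbf y$.

A classifier is *affine invariant* if its decision is unchanged when the same invertible affine map is applied to all the points. Fisher's rule and plug-in QDA are examples. Invariance expresses that nothing is known about the location or the shape of the data.

We denote by $\epsilon_n^\star$ the smallest error probability of an affine-invariant classifier at the given parameters. No prior is placed on the parameters, and the classifier may be tuned to them.

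### B. Identification of the available information

Let $\mathbb H\subset\mathbb R^{n+1}$ be the space of vectors with zero sum. An invariant classifier depends on the points only through the row space $V\subset\mathbb H$ of the centered $p\times(n+1)$ data matrix. Hence $\epsilon_n^\star$ is the Bayes error for the test label given $V$.

Let $\lambda_0,\lambda_1,\lambda_u$ be the limiting proportions of the three samples, and put
$$w=\lambda_1+\lambda_u\pi,\qquad v=w(1-w),\qquad \alpha_k=k-w,\qquad a_i=y_i-w .$$
After an affine change of coordinates, class $k$ has law
$$\mathcal N(\alpha_k\mathbf m,\ \mathbf I+\alpha_k\mathbf D),\qquad \mathbf D={\rm diag}(\theta_1,\dots,\theta_p).\tag{1}$$
Here the $\theta_j$ are the eigenvalues of $\boldsymbol\Sigma_1-\boldsymbol\Sigma_0$ relative to the pooled covariance $(1-w)\boldsymbol\Sigma_0+w\boldsymbol\Sigma_1$, and $\|\mathbf m\|$ is the Mahalanobis distance between the means.

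For finitely many weak spikes, each *pair* of spikes contributes a constant to the expected log-likelihood ratio [11]. This suggests that $\sqrt p$ spikes contribute order $p$, which is also the order of the entropy of the hidden labels. The regime of [1] is thus the one in which these two quantities compete.

## III. Optimal error rate and design of the classifier

We write $\boldsymbol\Gamma={\rm diag}(|\theta_j|)$ and work under the following assumptions.

**Assumption 1** (Data scaling). $p/n\to c\in(0,1)$ and $(n_0,n_1,n_u)/n\to(\lambda_0,\lambda_1,\lambda_u)$, with $\lambda_u>0$.

**Assumption 2** (Mean scaling). $\|\mathbf m\|^2\to\rho<\infty$ and $\mathbf m^T\boldsymbol\Gamma\mathbf m\to0$.

**Assumption 3** (Covariance ratio). The $\theta_j$ lie in a fixed compact interval $\Theta\ni0$ on which $1+\alpha_k\theta>0$ for $k=0,1$.

**Assumption 4** (Covariance difference). ${\rm Tr}\,\boldsymbol\Gamma=O(\sqrt p)$, and $p^{-1/2}{\rm Tr}\,\mathbf D^k\to\tau_k$ for every $k\ge1$.

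Assumption 2 holds for a bounded mean difference in generic position. Assumption 3 bounds only the ratio of the two covariances. Assumption 4 allows order $\sqrt p$ eigenvalues of constant size with all others $O(p^{-1/2})$, as in [1].

Put $\delta=1-c$, $\kappa=\delta/c$ and $\theta_*=\limsup\|\mathbf D\|$. We first consider the range
$$\kappa v\theta_*^2<1.\tag{2}$$
For $q\in[0,v]$, define the signal-to-noise ratio $\sigma(q)=\sigma_\Sigma(q)+\sigma_\mu(q)$. Its covariance part is
$$\sigma_\Sigma(q)=\lim\frac{\delta}{2p}\sum_{j,l}\frac{\theta_j\theta_l}{1-\kappa q\theta_j\theta_l}=\frac\delta2\sum_{k\ge1}\tau_k^2(\kappa q)^{k-1}.\tag{3}$$
Its mean part is zero if $\rho=0$. Otherwise $\sigma_\mu(q)$ is the unique $s\in[0,\rho)$ with $J'(s)=q$, where
$$J(s)=vs-c\log\Big(1-\frac s\rho\Big)-\delta\log\Big(1+\frac{(c+\rho v)s}{\delta\rho}\Big).\tag{4}$$
The function $J$ is strictly convex, with $J(0)=J'(0)=0$ and $J'(s)\to\infty$ as $s\uparrow\rho$.

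Now let $y\sim{\rm Bernoulli}(\pi)$ be observed through $\sqrt s\,y+\mathcal N(0,1)$. Let $H_\pi(s)$ be its conditional entropy and ${\rm mmse}(s)$ its mean posterior variance. Its Bayes error is
$$\mathcal E(s)=(1-\pi)\Phi\Big(-\frac{\sqrt s}2-\frac{L}{\sqrt s}\Big)+\pi\Phi\Big(-\frac{\sqrt s}2+\frac{L}{\sqrt s}\Big),\qquad L=\log\frac{1-\pi}\pi,$$
with $\mathcal E(0)=\min(\pi,1-\pi)$. Finally, define the potential
$$\mathcal P(q)=\lambda_uH_\pi(\sigma(q))-\frac12\int_q^v\big(\sigma(r)-\sigma(q)\big)\,dr,\qquad 0\le q\le v,\tag{5}$$
and let $q_-$ and $q_+$ be its smallest and largest maximizers.

**Theorem 1.** *Suppose that Assumptions 1–4 and (2) hold.*

*(a) $n^{-1}H(\mathbf y\mid V)\to\max\mathcal P$.*

*(b) If $\lambda_0,\lambda_1>0$, then*
$$\mathcal E(\sigma(q_+))\le\liminf\epsilon_n^\star\le\limsup\epsilon_n^\star\le\mathcal E(\sigma(q_-)).$$
*In particular, $\epsilon_n^\star\to\mathcal E(\sigma(q^\star))$ when $\mathcal P$ has a unique maximizer $q^\star$.*

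**Proof.** See Appendices A–D.

**Remark.** With $c,w,\pi$ fixed, $\max\mathcal P$ is convex in $\lambda_u$, and both numbers $H_\pi(\sigma(q_\pm))$ are subgradients. The two bounds in (b) therefore agree for all but countably many $\lambda_u$.

Since $H_\pi'=-{\rm mmse}/2$ [15], we have $2\mathcal P'(q)=\sigma'(q)[v-q-\lambda_u{\rm mmse}(\sigma(q))]$. Unless $\sigma$ is constant, every maximizer in (b) thus solves
$$q=v-\lambda_u\,{\rm mmse}(\sigma(q)).\tag{6}$$
So $q$ is the part of the label variance that the data explain. At the fully labeled value $q=v$, (4) gives $\sigma_\mu(v)=\delta\rho^2v/(c+\rho v)$, the classical ratio for Fisher's rule [16].

R-QDA is not affine invariant, because it shrinks towards the identity. The next result covers such classifiers, and also the case $p>n$.

**Theorem 2.** *Fix a pair of classes $\mathcal N(\mathbf 0,\mathbf I)$, $\mathcal N(\boldsymbol\mu^\circ,\boldsymbol\Sigma^\circ)$ and an integer $\nu\ge p$. Transform both classes by $\mathbf x\mapsto\boldsymbol\mu_0+\boldsymbol\Sigma_0^{1/2}\mathbf U\mathbf x$, where*
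$$\boldsymbol\Sigma_0^{-1}\sim{\rm Wishart}(\nu,\mathbf I),\qquad\boldsymbol\mu_0\mid\boldsymbol\Sigma_0\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_0/(\nu+1)),$$
*and $\mathbf U$ is an independent Haar orthogonal matrix. Then the Bayes risk over all classifiers equals the optimal invariant error with $n_0+\nu+1$ in place of $n_0$. Theorem 1 applies to it with these sample sizes.*

**Proof.** In the fixed coordinates, draw $\nu+1$ extra points from class $0$, with mean $\bar{\mathbf x}$ and scatter matrix $\mathbf S$. Apply $\mathbf x\mapsto\mathbf U\mathbf S^{-1/2}(\mathbf x-\bar{\mathbf x})$ to all points. This map has the stated law, with $\boldsymbol\Sigma_0=\mathbf U\mathbf S^{-1}\mathbf U^T$.

The transformed extra points form a uniform orthonormal frame independent of everything else, so they carry no information. The whole transformed sample determines $V$, and given $V$ it is a uniform rotation of a fixed representative. The test label therefore has the same posterior in both problems. ∎

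We now fix the two classes and the three proportions, and vary $n/p$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $\lambda_0,\lambda_1>0$. Suppose also that $|\theta_j|=\theta_*>0$ for at least $\beta\sqrt p$ indices, where $\beta>0$.*

*(a) $\epsilon_n^\star\to0$ if and only if*
$$\lim\frac np\ \ge\ 1+\frac1{v\theta_*^2}.\tag{7}$$

*(b) Let $\rho=\tau_1=0$ and $w=\pi$, and suppose that $v^2\sigma'(0)<1$ when (7) is an equality. There are $C,q_1>0$ with the following property. For every sufficiently small labeled fraction $\lambda=1-\lambda_u$, no solution of (6) lies in $(C\lambda,q_1)$ at any ratio below (7), and at some such ratio $q_-\le C\lambda<q_1\le q_+$.*

**Proof.** (a) Below (7), Theorem 1 gives $\liminf\epsilon_n^\star\ge\mathcal E(\sigma(v))>0$.

For even $k$ we have $\tau_k\ge\beta\theta_*^k$, so $\int_0^v\sigma\to\infty$ as $\kappa v\theta_*^2\uparrow1$. Since $\sigma$ is nondecreasing,
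$$0\le\mathcal P(v)\le\mathcal P(q_-)\le\log2-\tfrac12\int_0^v\sigma+\tfrac12v\sigma(q_-).$$
Hence $\sigma(q_-)\to\infty$. When (7) holds, we can discard the same fraction of each sample and approach the threshold from below. The error thus tends to zero.

(b) Here ${\rm mmse}(0)=v$ and ${\rm mmse}'(0)=-v^2$, and $\sigma$ increases with $n/p$. So there are $\varepsilon>0$ and $q_1\in(0,v)$ such that
$$v-{\rm mmse}(\sigma(q))\le(1-\varepsilon)q\quad\text{on }[0,q_1]$$
at all ratios below (7). A solution of (6) in $[0,q_1]$ then satisfies $q\le\lambda v/\varepsilon$.

As $n/p\downarrow1$, $\sigma\to0$ and all solutions lie below the gap. Near (7), the proof of (a) shows that all maximizers lie above it. The sets of ratios having a maximizer on each side are closed, nonempty, and cover an interval. They therefore intersect. ∎

Condition (7) is the spectral threshold of the two-sample spiked model with all labels known [12]. By part (a), any positive fraction of labels gives the same threshold.

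We finally design a classifier for $\rho=0$. It replaces the two regularization parameters of [1] by one weight for each observation and each eigenvalue. Define
$$q_{(0)}=v-\lambda_u\pi(1-\pi),\qquad s_t=\sigma(q_{(t)}),\qquad q_{(t+1)}=v-\lambda_u{\rm mmse}(s_t).$$

---

**Algorithm 1: Reweighted QDA with cross-fitted soft labels.**

**Input:** the training data, $\pi$, the $\theta_j$, a depth $T$, and a cutoff $\chi(x)=1/\max(x,\varepsilon)$.

Split each of the three samples evenly into $K=\lfloor\log n\rfloor$ folds. For a set $\mathcal S$ of folds, define a score $W_t^{\mathcal S}$ recursively.

1. Set aside one fold of $\mathcal S$. In the others, put $b_i=a_i$ for labeled points.
2. For unlabeled points, put $b_i=\eta_i-w$, rounded to a regular $K$-point grid of $[\alpha_0,\alpha_1]$. Here $\eta_i=\pi$ if $t=0$, and otherwise
$$\log\frac{\eta_i}{1-\eta_i}=W_{t-1}^{\mathcal S\setminus{\rm fold}(i)}(\mathbf x_i)-(\tfrac12-w)s_{t-1}-L.$$
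3. With $\bar{\mathbf x}$ and $\mathbf C$ the mean and scatter matrix of these points, compute
$$\mathbf S(\theta)=\sum_i\Big(\frac1{1+\theta b_i}-\delta\Big)(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^T,\qquad\mathbf M=\delta^2\sum_j\theta_j\,\chi\big(\mathbf C^{-1}\mathbf S(\theta_j)\big)\mathbf C^{-1}.$$
4. Let $W_t^{\mathcal S}(\mathbf x)$ be $\frac12(\mathbf x-\bar{\mathbf x})^T\mathbf M(\mathbf x-\bar{\mathbf x})$ minus its average over the fold set aside.

**Output:** with $\mathcal S$ the set of all folds, choose class $1$ if $W_T^{\mathcal S}(\mathbf x)>(\frac12-w)s_T+L$.

---

**Theorem 4.** *In the setting of Theorem 1(b), let $\rho=0$ and $\sigma\not\equiv0$. For fixed $T$ and small enough $\varepsilon$, Algorithm 1 is affine invariant, runs in polynomial time, and has limiting error $\mathcal E(s_T)$. The sequence $q_{(T)}$ increases to the smallest solution of (6). If (6) has a unique solution, then $\mathcal E(s_T)\to\lim\epsilon_n^\star$ as $T\to\infty$.*

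**Proof.** See Appendix E.

## IV. Numerical examples

### A. The synthetic model of [1]

Take $\boldsymbol\Sigma_0=4\mathbf I$, and let $\boldsymbol\Sigma_1-\boldsymbol\Sigma_0$ be three times a generic projector of rank $\sqrt p$. Take $\|\boldsymbol\mu_1-\boldsymbol\mu_0\|=3$ and $w=\pi=1/3$. Then $\theta_*=3/5$, $\tau_k=(3/5)^k$, $\rho=9/4$ and $v=2/9$.

By Theorem 3, the error can vanish exactly when $n/p\ge13.5$. At $n=3p$ we find $\sigma(v)=1/7+9/10$. No invariant classifier then has limiting error below $\mathcal E(\sigma(v))\approx0.267$, and this value is approached as $\lambda_u\to0$. The majority rule has error $1/3$.

### B. A discontinuous transition

Take equal means, $w=\pi=1/2$, and eigenvalues $\pm\theta$ of multiplicity $\sqrt p/2$ each, with $0<\theta<2$. Then
$$\sigma(q)=\frac{\delta\kappa\theta^4q}{2(1-\kappa^2\theta^4q^2)}.$$
At the threshold, $v^2\sigma'(0)=\theta^2/(8+2\theta^2)<1$, so Theorem 3(b) applies. With few labels and $n/p$ just below $1+4/\theta^2$, the optimal error is close to $0$, while that of Algorithm 1 is close to $1/2$.

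## V. Conclusion

We have determined the optimal invariant error for two Gaussian classes with unknown, unequal covariances in the critical regime of R-QDA. Imbalance, missing labels and covariance estimation enter through a single scalar potential.

Several questions remain. We have not proved that the gap in Section IV-B is a computational barrier. Algorithm 1 takes the relative eigenvalues as input and does not use a difference of means. Beyond (2), our results require the extreme eigenvalue to have multiplicity of order $\sqrt p$.

## Appendix A. Weighted scatter matrices

In the appendices, $c$ and $\delta$ also denote $p/n$ and $1-p/n$. By (2), we may shrink $\Theta$ so that $\gamma:=c-\delta v\max_\Theta\theta^2>0$. Bars denote averages over $i$.

**Lemma 1.** *Let $\mathbf x_i\sim\mathcal N(\mathbf 0,\mathbf I+a_i\mathbf D)$, $i\le n+o(n)$, be independent, with deterministic $a_i\in\{\alpha_0,\alpha_1\}$. Let $b_i\in[\alpha_0,\alpha_1]$ be deterministic and take $O(\log n)$ values. Suppose that $\bar a,\bar b\to0$ and $\limsup\overline{b^2}\le v$. For $\theta\in\Theta$, put*
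$$\Lambda_i=1+\theta b_i,\qquad\omega_i=\Lambda_i^{-1}-\delta,\qquad\mathbf S=\sum_i\omega_i\mathbf x_i\mathbf x_i^T,\qquad\mathbf G=\mathbf S^{-1}.$$
*Primes refer to a second such choice $(\theta',b')$, and $\phi=\theta\theta'\,\overline{bb'}$.*

*(i) With probability $1-O(e^{-\varepsilon n})$, $\mathbf S\succeq\varepsilon n\mathbf I$ for all $\theta\in\Theta$. Here $\varepsilon$ depends only on $c,w,\Theta$.*

*(ii) In probability, uniformly in $\theta,\theta'$,*
$$n{\rm Tr}\,\mathbf G\mathbf G'=\frac1{\delta^3(c-\delta\phi)}+o(1),\qquad{\rm Tr}\,\mathbf D\mathbf G=\frac1{\delta n}\sum_l\frac{\theta_l}{c-\delta\theta\theta_l\overline{ab}}+o(p^{-1/2}).$$

*(iii) Let $\mathbf X$ have columns $\mathbf x_i$, and let $\mathbf P$ project on its row space. Put $\mathbf R=\mathbf X^T\mathbf G\mathbf X$, $\boldsymbol\Omega={\rm diag}(\omega_i)$ and $\mathbf B=c\mathbf I-\boldsymbol\Omega$. Then, in probability,*
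$$\frac1n{\rm Tr}\big[\mathbf B'\mathbf R'\mathbf R\mathbf B(\mathbf I-\mathbf P)\big]=\frac{\kappa\phi}{1-\kappa\phi}+o(1).$$

**Proof.** (i) We use the following Gaussian comparison [17]. Let $\mathbf Z$, $\mathbf g$, $\mathbf h$ be standard Gaussian, $\mathbf T$ a fixed matrix, $\omega$ real and $F$ continuous. With minima over unit vectors,
$$\mathbb P\big(\min_{\mathbf z}\{F(\mathbf z)+\omega\|\mathbf Z^T\mathbf T\mathbf z\|^2\}<x\big)\le2\,\mathbb P\big(\min_{\mathbf z}\{F(\mathbf z)+\omega(\|\mathbf T\mathbf z\|\|\mathbf h\|+\mathbf g^T\mathbf T\mathbf z)_+^2\}\le x\big).$$
After writing $\|\mathbf u\|^2=\max_{\mathbf s}(2\mathbf s^T\mathbf u-\|\mathbf s\|^2)$, this is Gordon's inequality for $\omega>0$ and Slepian's for $\omega<0$.

Apply it successively to each group $k$ of points sharing the same $(a_i,b_i)$, with $\mathbf T_k$ the square root of their covariance. At the cost of a polynomial factor in probability, $\mathbf z^T\mathbf S\mathbf z$ is replaced by
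$$\sum_k\omega_k(e_k+f_k)^2=\delta\sum_k\omega_k\Lambda_ke_k^2-\delta\sum_kf_k^2+\sum_k\frac{(f_k+\omega_k\Lambda_ke_k)^2}{\Lambda_k},\tag{8}$$
where $e_k=\|\mathbf T_k\mathbf z\|\|\mathbf h_k\|$ and $|f_k|\le|\mathbf g_k^T\mathbf T_k\mathbf z|$.

Only $O(p^{3/4})$ coordinates have $|\theta_j|>p^{-1/4}$. Let $\eta$ be the squared norm of $\mathbf z$ on them, so that $|\mathbf z^T\mathbf D\mathbf z|\le\eta\max_\Theta|\theta|+p^{-1/4}$. Note also that $\omega_i\Lambda_i=c-\delta\theta b_i$.

The next two bounds hold uniformly in $\mathbf z$, up to an arbitrarily small multiple of $n$, outside an exponentially unlikely event:
$$\sum f_k^2\le p(1-\eta),\qquad\sum\omega_k\Lambda_ke_k^2=n\big(c-\delta\theta\,\overline{ab}\,\mathbf z^T\mathbf D\mathbf z\big)\ge p(1-\eta)+\gamma\eta n.$$
The first uses that the matrix with columns $\mathbf g_k$ has norm about $\sqrt p$ and is negligible on the exceptional coordinates. To the same accuracy, (8) is therefore at least
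$$\delta\gamma\eta n+\delta\Big[p(1-\eta)-\sum f_k^2\Big]+\sum(f_k+\omega_k\Lambda_ke_k)^2/\Lambda_k,$$
a sum of three nonnegative terms.

If the first two are small compared with $n$, then $\eta$ is small and $\sum f_k^2$ is close to $p$. But $\sum(\omega_k\Lambda_ke_k)^2$ is then close to $n(c^2+\delta^2\theta^2\overline{b^2})\le p-\delta\gamma n+o(n)$. So the third term is of order $n$. A finite grid in $\theta$ completes the proof of (i).

(ii) Let $\mathbf G_i$ be the inverse with $\mathbf x_i$ removed, and put $g={\rm Tr}\,\mathbf G$. By (i), all these inverses are positive definite with norm $O(1/n)$. The Hanson–Wright and Sherman–Morrison formulas give, uniformly in $i$,
$$\mathbf x_i^T\mathbf G_i\mathbf x_i=g+o(1),\qquad\mathbf G\mathbf x_i=\frac{\mathbf G_i\mathbf x_i}{1+\omega_i\mathbf x_i^T\mathbf G_i\mathbf x_i}.$$
The denominator is a positive ratio of determinants, and its reciprocal $1-\omega_i\mathbf x_i^T\mathbf G\mathbf x_i$ is bounded.

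Let $F(x)=n^{-1}\sum\omega_ix/(1+\omega_ix)$, which is concave where all denominators are positive. From ${\rm Tr}\,\mathbf G\mathbf S=p$ we get $F(g)=c+o(1)$. From $g={\rm Tr}\,\mathbf G\mathbf S\mathbf G=nF'(g){\rm Tr}\,\mathbf G^2+o(1)$ we get $F'(g)\ge\varepsilon$. Direct calculation gives $F(1/\delta)=c+o(1)$ and $F'(1/\delta)\ge\delta^2\gamma+o(1)$. By concavity, $g\to1/\delta$, and hence
$$\mathbf G\mathbf x_i=(\delta\Lambda_i+o(1))\,\mathbf G_i\mathbf x_i.\tag{9}$$

Inserting (9) in $g=\sum\omega_i'\mathbf x_i^T\mathbf G'\mathbf G\mathbf x_i$ gives $1/\delta=\delta^2(c-\delta\phi)\,n{\rm Tr}\,\mathbf G\mathbf G'+o(1)$. Next put $\mathbf J=\mathbf D(c\mathbf I-\delta\theta\overline{ab}\,\mathbf D)^{-1}$. Each form $\mathbf x_i^T\mathbf J\mathbf G_i\mathbf x_i$ is within $O(p^{1/4}\log n/n)$ of its conditional mean, so
$${\rm Tr}\,\mathbf J=\sum\omega_i\mathbf x_i^T\mathbf J\mathbf G\mathbf x_i=\delta n{\rm Tr}\,\mathbf D\mathbf G+o(\sqrt p).$$
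Uniformity follows because, by (i), the normalized traces are uniformly Lipschitz in $\theta,\theta'$.

(iii) By (9), $(\mathbf R\mathbf R')_{ii}=\beta\Lambda_i\Lambda_i'+o(1)$, where $\beta=1+\delta^2{\rm Tr}\,\mathbf G\mathbf X\mathbf X^T\mathbf G'$ does not depend on $i$. Since $\mathbf R\boldsymbol\Omega\mathbf P=\mathbf P$,
$${\rm Tr}\,\boldsymbol\Omega\mathbf R\mathbf R'={\rm Tr}\,\mathbf R'=n+o(n).$$
This gives $\beta=1/(c-\delta\phi)+o(1)$. Moreover $\mathbf R\mathbf B(\mathbf I-\mathbf P)=\mathbf P-\mathbf R\boldsymbol\Omega$. The required trace is therefore
$${\rm Tr}\,\boldsymbol\Omega'\mathbf R'\mathbf R\boldsymbol\Omega-p=n\frac{c^2+\delta^2\phi}{c-\delta\phi}-p+o(n)=n\frac{\delta\phi}{c-\delta\phi}+o(n).\qquad∎$$

## Appendix B. The likelihood of the observed subspace

We prove Theorem 1(a) in a more general form. The points are split into finitely many groups with limiting proportions $\lambda_g$. Labels are independent, with probability $\pi_g\in[0,1]$ in group $g$, and $\sum\lambda_g\pi_g=w$. In (5), $\lambda_uH_\pi$ is replaced by $\mathsf H=\sum\lambda_gH_{\pi_g}$.

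Revealing the class counts in each group changes the entropy by $O(\log n)$. It thus suffices to treat deterministic counts with proportions tending to $\pi_g$, and $\mathbf y$ uniform given the counts. We take $w$ in (1) to be the exact proportion of class $1$. This multiplies the $\theta_j$ and $m_j$ by factors $1+o(1)$ and preserves the assumptions. It also gives $\mathbf a=(a_i)\in\mathbb H$.

The compression of ${\rm diag}(\mathbf a)$ to $\mathbb H$ is
$$\mathbf A=\alpha_0\boldsymbol\Pi_0+\alpha_1\boldsymbol\Pi_1+\alpha_\circ\boldsymbol\Pi_\circ,\qquad\alpha_\circ\in[\alpha_0,\alpha_1].$$
Here $\boldsymbol\Pi_k$ projects on the zero-sum vectors supported on class $k$, and $\boldsymbol\Pi_\circ$ projects on $\mathbf a$.

Replace $\mathbf D$ by $t\mathbf D$, with $t\in[0,1]$. Given $\mathbf y$, the centered data matrix $\mathbf X$ has independent rows
$$\mathbf r_j=m_j\mathbf a+(\mathbf I+t\theta_j\mathbf A)^{1/2}\mathbf z_j,$$
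with $\mathbf z_j$ standard Gaussian in $\mathbb H$. We also reveal $\mathbf Y_h=h\mathbf a+\mathbf W_h$, where $\mathbf W$ is a Brownian motion.

Let $Z(t,h)$ be the density of $(V,\mathbf Y_h)$ relative to a uniform subspace and pure noise, and put $G_n=\frac2n\mathbb E\log Z$. Let $(\mathbf y',\mathbf X')$ be a fresh draw from the posterior of $(\mathbf y,\mathbf X)$, and put $Q=\mathbf a^T\mathbf a'/n$.

**Lemma 2.** *Uniformly for $t\in[0,1]$ and bounded $h$, ${\rm Var}\log Z=O(n^{3/2})$ and*
$$\partial_tG_n=\mathbb E\big[2tQ\,\sigma_\Sigma(t^2Q)\big]+o(1).$$

**Proof.** For random variables, $O$ and $o$ refer here to every fixed $L^k$ norm. Let $\mathbf P$ project on $V$. Put $\mathbf B(\theta)=\mathbf I-(\mathbf I+\theta\mathbf A)^{-1}$ and $\mathbf B_j=\mathbf B(t\theta_j)$.

Given $\mathbf y$, the log-likelihood ratio of $\mathbf X$ against standard Gaussian noise has gradient $\boldsymbol\Psi$, with rows
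$$\boldsymbol\zeta_j=\mathbf B_j\mathbf r_j+\tilde m_j\mathbf a,\qquad\tilde m_j=m_j/(1+t\alpha_\circ\theta_j).$$

*Step 1: norm bounds.* We have $\|\mathbf X\|=O(\sqrt n)$, $\|\boldsymbol\Psi\|_F=O(n^{3/4})$ and $\|\mathbf X^+\|=O(n^{-1/2})$. For the last bound, $\mathbb P(\|\mathbf X^T\mathbf z\|\le2x\sqrt n)\le(Cx)^n$ for every unit $\mathbf z$. A net of mesh $x^{1+\delta/2}$, used on the event $\|\mathbf X\|\le x^{-\delta/2}\sqrt n$, gives $\mathbb P(\sqrt n\|\mathbf X^+\|\ge1/x)\le(Cx^{\delta/2})^n$ for small $x$.

The matrices $\mathbf S_k=\mathbf X\boldsymbol\Pi_k\mathbf X^T$ are independent Wishart matrices, and
$$\boldsymbol\Psi\mathbf X^T=\sum_{k=0,1}t\alpha_k\mathbf D(\mathbf I+t\alpha_k\mathbf D)^{-1}\mathbf S_k+\boldsymbol\Psi\boldsymbol\Pi_\circ\mathbf X^T.$$
Because $\sum a_i=0$, the sum over $k$ has mean $-t(\alpha_0+\alpha_1)\mathbf D$.

The matrix $\boldsymbol\Gamma^{1/2}(\mathbf S_k-\mathbb E\mathbf S_k)\boldsymbol\Gamma^{1/2}$ has Frobenius norm $O(\sqrt n\,{\rm Tr}\,\boldsymbol\Gamma)=O(n)$. Its spectral norm is $o(n)$. Indeed, the sample covariance is consistent on the $o(n)$ coordinates with $|\theta_j|>p^{-1/4}$, and the other coordinates carry a factor at most $p^{-1/8}$.

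Also $\|\boldsymbol\Psi\boldsymbol\Pi_\circ\|_F=O(\sqrt n)$, and Assumption 2 gives $\|\boldsymbol\Gamma^{1/2}\mathbf X\boldsymbol\Pi_\circ\|_F=o(\sqrt n)$. Hence $\mathbf E=\mathbf X^+\boldsymbol\Psi\mathbf X^T$ satisfies
$$\|\mathbf E\boldsymbol\Gamma^{1/2}\|=o(\sqrt n),\qquad\|\mathbf E\boldsymbol\Gamma^{1/2}\|_F=O(\sqrt n).\tag{10}$$

*Step 2: differentiation.* A change $d\mathbf X$ moves $V$ by the infinitesimal rotation $\mathbf K-\mathbf K^T$, where $\mathbf K=\mathbf X^+d\mathbf X(\mathbf I-\mathbf P)$. The density of $V$ is the conditional mean, under standard Gaussian noise, of the likelihood ratio of $\mathbf X$. Rotation invariance of that noise gives
$$d\log Z=\mathbb E'\,{\rm Tr}\big[\boldsymbol\Psi'^T\mathbf X'\,\mathbf X^+d\mathbf X(\mathbf I-\mathbf P)\big],\tag{11}$$
where $\mathbb E'$ averages over the posterior draw.

The gradient in $\mathbf X$ is thus $O(n^{3/4})$, and the gradient in $\mathbf Y_h$ is $O(\sqrt n)$. By permutation symmetry, the law of $Z$ given $\mathbf y$ does not depend on $\mathbf y$. The Gaussian Poincaré inequality proves the variance bound.

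The explicit $t$-derivative of $\log Z$ is a score and has mean zero. The derivative $\dot{\mathbf X}$ has rows $\mathbf B_j(\mathbf r_j-m_j\mathbf a)/(2t)$. Write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid\mathbf y,V]$. Then (11) yields
$$\partial_tG_n=\mathbb E\,{\rm Tr}\big[\mathbf T_{\mathbf y'}^T\mathbf U_{\mathbf y}(\mathbf I-\mathbf P)\big],\qquad\mathbf T_{\mathbf y}=\tfrac1n\langle\mathbf X^T\boldsymbol\Psi\rangle,\quad\mathbf U_{\mathbf y}=2\langle\mathbf X^+\dot{\mathbf X}\rangle.\tag{12}$$

*Step 3: two exact identities.* We use the Blaschke–Petkantschin formula [18, Thm. 7.2.1]. It says that, given $(\mathbf y,V)$, the density of $\mathbf X$ on $V^p$ is proportional to its Gaussian density times $\det(\mathbf X\mathbf X^T)^{(n-p)/2}$.

Let $\mathbf r_j^*$ and $\mathbf e_j$ be the columns of $\mathbf X^+$ and $\mathbf E$. Integration by parts in $\mathbf r_j$ gives
$$\mathbf P+\big\langle\big((n-p)\mathbf r_j^*-\mathbf r_j+\mathbf P\boldsymbol\zeta_j\big)\mathbf r_j^T\big\rangle=\mathbf 0.\tag{13}$$

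Next rotate rows $j$ and $l$ into each other. This preserves the determinant and $\|\mathbf X\|_F$. It changes the log-density at rate $\boldsymbol\zeta_j^T\mathbf r_l-\boldsymbol\zeta_l^T\mathbf r_j$, and it changes $\mathbf r_l^*\mathbf r_j^T$ at rate $\mathbf r_l^*\mathbf r_l^T-\mathbf r_j^*\mathbf r_j^T$. Integrate by parts and sum over $l$, using $\sum_l\mathbf r_l^*\mathbf r_l^T=\mathbf P$:
$$\mathbf P+\big\langle\big(-p\,\mathbf r_j^*+\mathbf P\boldsymbol\zeta_j-\mathbf e_j\big)\mathbf r_j^T\big\rangle=\mathbf 0.\tag{14}$$
Put $\mathbf K_j=\langle\mathbf r_j\mathbf r_j^T\rangle$. Subtracting (14) from (13) gives
$$n\langle\mathbf r_j^*\mathbf r_j^T\rangle=\mathbf K_j-\langle\mathbf e_j\mathbf r_j^T\rangle.\tag{15}$$

Define $\boldsymbol\Omega(\theta)=\sum_{k=0,1}\big((1+\alpha_k\theta)^{-1}-\delta\big)\boldsymbol\Pi_k$. Then $\mathbf B_j=c\mathbf I-\boldsymbol\Omega(t\theta_j)+\beta_j\boldsymbol\Pi_\circ$ with bounded $\beta_j$. Substituting (15) in (13) gives
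$$\mathbf P\boldsymbol\Omega(t\theta_j)\mathbf P\,\mathbf K_j=\mathbf P+\langle\tilde{\mathbf e}_j\mathbf r_j^T\rangle,\qquad\tilde{\mathbf e}_j=-\delta\mathbf e_j+\mathbf P(\beta_j\boldsymbol\Pi_\circ\mathbf r_j+\tilde m_j\mathbf a).\tag{16}$$
By Assumption 2, the matrix $\tilde{\mathbf E}$ with columns $\tilde{\mathbf e}_j$ also satisfies (10).

*Step 4: the remainders are negligible.* Apply Lemma 1(i) to $\mathbf S_0,\mathbf S_1$, with $b=a$. It shows that $\mathbf P\boldsymbol\Omega(\theta)\mathbf P\succeq\varepsilon\mathbf P$ on $\Theta$ outside an exponentially unlikely event. This event can be ignored, since all quantities have polynomially bounded moments. The same holds for $\mathbf y'$, because $(\mathbf y',V)$ has the law of $(\mathbf y,V)$.

Let $\mathbf R(\theta)$ be the inverse of $\mathbf P\boldsymbol\Omega(\theta)\mathbf P$ on $V$, and put $\mathbf R_j=\mathbf R(t\theta_j)$. Both $\mathbf R$ and $\partial_\theta\mathbf R$ are bounded, and
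$$\mathbf R_j=\mathbf R(\min\Theta)+\int_\Theta\partial_\theta\mathbf R(\theta)\,1\{t\theta_j>\theta\}\,d\theta.$$
Let $|f_j|\le|\theta_j|$. By (16), in both the spectral and the Frobenius norm,
$$\Big\|\sum_jf_j(\mathbf K_j-\mathbf R_j)\Big\|\le C\sup_{\mathbf J}\big\|\langle\tilde{\mathbf E}\boldsymbol\Gamma^{1/2}\mathbf J\boldsymbol\Gamma^{1/2}\mathbf X\rangle\big\|,\tag{17}$$
where $\mathbf J$ ranges over diagonal contractions.

In spectral norm, the right side is $o(n)$ by (10). Taking $f_j=|\theta_j|$ shows that $\|\langle\mathbf X^T\boldsymbol\Gamma\mathbf X\rangle\|=o(n)$. Now test the matrix on the right of (17) against a matrix of unit Frobenius norm. Cauchy–Schwarz bounds its Frobenius norm by
$$\langle\|\tilde{\mathbf E}\boldsymbol\Gamma^{1/2}\|_F^2\rangle^{1/2}\,\|\langle\mathbf X^T\boldsymbol\Gamma\mathbf X\rangle\|^{1/2}=o(n).$$
The same bound applies to $\sum_jf_j\langle\mathbf e_j\mathbf r_j^T\rangle$.

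Each $\mathbf B_j/t$ is a combination of $\boldsymbol\Pi_0,\boldsymbol\Pi_1,\boldsymbol\Pi_\circ$ with coefficients $O(|\theta_j|)$. Put $\mathbf M_{\mathbf y}=n^{-1}\sum_j\mathbf R_j\mathbf B_j$. From (15), (17) and $\|\mathbf D\mathbf m\|\to0$ we obtain, in Frobenius norm,
$$\mathbf U_{\mathbf y}=\mathbf M_{\mathbf y}/t+o(1),\qquad\mathbf T_{\mathbf y}=\mathbf M_{\mathbf y}+n^{-1}\langle\mathbf X^T\tilde{\mathbf m}\rangle\mathbf a^T+o(1).$$
The rank-one term has norm $O(1)$, whereas $\|\mathbf M_{\mathbf y}/t\|=O(n^{-1/2})$. Therefore (12) becomes
$$\partial_tG_n=t^{-1}\mathbb E\,{\rm Tr}\big[\mathbf M_{\mathbf y'}^T\mathbf M_{\mathbf y}(\mathbf I-\mathbf P)\big]+o(1).\tag{18}$$

*Step 5: all pairs of labelings at once.* Fix $\theta,\theta'$. For any projector $\mathbf P$ and any two labelings with the prescribed counts, define
$$\mathcal T(\mathbf P,\mathbf y,\mathbf y')=n^{-1}{\rm Tr}\big[\mathbf B'(\theta')\mathbf R'(\theta')\mathbf R(\theta)\mathbf B(\theta)(\mathbf I-\mathbf P)\big].$$
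In this definition, $\mathbf R$ stands for $\mathbf P\chi(\mathbf P\boldsymbol\Omega\mathbf P)\mathbf P$, which agrees with the inverse on the event of Step 4. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. Hence $\mathcal T$ is $C/\sqrt n$-Lipschitz in $\mathbf P$.

Let $\mathbf X_0$ have rows $\mathbf z_j$, and let $\mathbf P_0$ project on its row space, which is uniformly distributed. For fixed labelings, Lemma 1(iii) with $\mathbf D=\mathbf 0$ gives
$$\mathbb E\,\mathcal T(\mathbf P_0,\mathbf y,\mathbf y')=\frac{\kappa\theta\theta'Q}{1-\kappa\theta\theta'Q}+o(1).\tag{19}$$
Indeed, centering changes each matrix only by bounded rank and bounded norm. The error is uniform, since Lemma 1 applies to every sequence of pairs.

By concentration on the orthogonal group [19], a deviation $x$ from this mean has probability at most $Ce^{-\varepsilon n^2x^2}$. There are at most $4^{n+1}$ pairs, so the approximation holds for all of them simultaneously. Furthermore,
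$$\|\mathbf P-\mathbf P_0\|_F^2\le2\|\mathbf X_0^+\|^2\|\mathbf X-\mathbf X_0\|_F^2=O(\sqrt n).$$
Thus the right side of (19) approximates $\mathcal T(\mathbf P,\mathbf y,\mathbf y')$, however the labelings depend on $\mathbf P$.

The ratio $\mathcal T/(\theta\theta')$ is uniformly Lipschitz on $\Theta^2$, so the error is $o(1)|\theta\theta'|$ uniformly. Summing over $(\theta,\theta')=(t\theta_j,t\theta_l)$ in (18), and using $({\rm Tr}\,\boldsymbol\Gamma)^2=O(n)$, proves the lemma. ∎

## Appendix C. Proof of Theorem 1(a)

### A. Two interpolation lemmas

The next two lemmas are versions of the arguments in [13], [14].

**Lemma 3.** *Let a vector $\mathbf u$, with $\|\mathbf u\|=O(\sqrt n)$, be observed through arbitrary data and through $h\mathbf u+\mathbf W_h$. Let $Z(h)$ be the density of the observations relative to a fixed law for the data and pure noise. Let $\mathbf u'$ be a posterior draw. Then $2\partial_h\mathbb E\log Z=\mathbb E\,\mathbf u^T\mathbf u'$ is nonnegative and nondecreasing. If the increments of $\log Z$ on bounded intervals have variance $o(n^2)$, then for every $K$,*
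$$\int_0^K\mathbb E\,|\mathbf u^T\mathbf u'-\mathbb E\,\mathbf u^T\mathbf u'|\,dh=o(n).$$

**Proof.** Let $\bar{\mathbf u}_h$ and $\mathbf C_h$ be the posterior mean and covariance, and put $e(h)=\mathbb E\|\bar{\mathbf u}_h\|^2=\mathbb E\,\mathbf u^T\mathbf u'$. With $\tilde{\mathbf W}$ the innovation Brownian motion, the filtering equations [20] are
$$d\bar{\mathbf u}_h=\mathbf C_h\,d\tilde{\mathbf W}_h,\qquad d\log Z=\bar{\mathbf u}_h^Td\tilde{\mathbf W}_h+\tfrac12\|\bar{\mathbf u}_h\|^2dh.$$
They give the first claim and $\int_0^K\mathbb E\|\mathbf C_h\|_F^2dh=O(n)$. The posterior variance of $\mathbf u^T\mathbf u'$ is $\|\mathbf C_h\|_F^2+2\bar{\mathbf u}_h^T\mathbf C_h\bar{\mathbf u}_h$. We may thus replace $\mathbf u^T\mathbf u'$ by $\|\bar{\mathbf u}_h\|^2$ in the integral.

Integrate the second equation over $[h,h+\varepsilon]$. Since $\bar{\mathbf u}$ is a martingale,
$$n^{-1}\mathbb E\big|\|\bar{\mathbf u}_h\|^2-e(h)\big|\le o(1)/\varepsilon+C\sqrt{(e(h+\varepsilon)-e(h))/n}.$$
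The last term has integral $O(\sqrt\varepsilon)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 4.** *Let $\Xi(t,q)$ be smooth on $[0,1]\times\mathcal I$, and convex and nondecreasing in $q$ on the interval $\mathcal I$. Let $G$ be locally Lipschitz on $[0,1]\times[0,\infty)$ and convex in $h$, and put $Q=\partial_hG$. Suppose that $Q$ stays in a compact subset of $\mathcal I$ for bounded $h$. Suppose also that $\Xi_q(t,Q)\le C(1+h)$ and $\partial_tG=\Xi(t,Q)$ almost everywhere. Then, with $\xi=\int_0^1\Xi\,dt$,*
$$G(1,0)=\sup_{q\in\mathcal I}\{G(0,\xi'(q))+\xi(q)-q\xi'(q)\}.$$

**Proof.** Fix $q$ and follow the path $h(t)=z+\int_t^1\Xi_q(r,q)dr$. For almost every $z>0$, convexity gives
$$\tfrac{d}{dt}G=\Xi(t,Q)-Q\,\Xi_q(t,q)\ge\Xi(t,q)-q\,\Xi_q(t,q).$$
Integrating and letting $z\to0$ proves the lower bound.

For the upper bound, let $Q^\varepsilon=(G(t,h+\varepsilon)-G(t,h))/\varepsilon$. Solve $\dot h=-\Xi_q(t,Q^\varepsilon(t,h))$ with $h(1)=z\in[0,\zeta]$. The paths are bounded uniformly in small $\varepsilon$. Since $Q^\varepsilon$ is Lipschitz and nondecreasing in $h$, the flow is bi-Lipschitz and $\partial_zh\ge1$. Thus the chain rule holds on almost every path, and
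$$\iint|Q-Q^\varepsilon|\,dt\,dz\le\iint|Q-Q^\varepsilon|\,dt\,dh\le C\varepsilon.$$
Up to an error whose average over $z$ is $O(\varepsilon/\zeta)$,
$$G(1,z)=G(0,z+s)+\int_0^1[\Xi(t,Q^\varepsilon)-Q^\varepsilon\Xi_q(t,Q^\varepsilon)]dt,\qquad s=\int_0^1\Xi_q(t,Q^\varepsilon)dt.$$
By the intermediate value theorem, $s=\xi'(q)$ for some $q\in\mathcal I$. By convexity, the first integral is at most $\xi(q)-qs$. Let $\varepsilon\to0$ and then $\zeta\to0$. ∎

### B. Equal covariances

Put $\psi(s)=vs-2(\mathsf H(0)-\mathsf H(s))$. This function is convex, with slopes in $[0,v]$. We show that
$$\lim G_n(0,h)=\sup_{0\le s<\rho}\{\psi(h+s)-J(s)\},\tag{20}$$
where the right side means $\psi(h)$ if $\rho=0$.

At $t=0$, $V$ is uniform among the $p$-dimensional subspaces containing $\mathbf u=\|\mathbf m\|\mathbf a+\mathbf z$, with $\mathbf z$ standard Gaussian. Put $\hat{\mathbf u}=\mathbf u/\|\mathbf u\|$ and $v_u=1+\rho v$, the limit of $\|\mathbf u\|^2/n$. The space $V^\perp$ is spanned by $d=n-p$ independent vectors of law $\mathcal N(\mathbf 0,\mathbf I-\hat{\mathbf u}\hat{\mathbf u}^T)$. We reveal these one at a time.

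Fix $h$, and add a channel $\mathbf Y'_k=k\mathbf u+\mathbf W'_k$. Let $F_n(\ell/d,k)$ be $2/n$ times the Kullback–Leibler divergence from pure noise of the first $\ell$ vectors together with $\mathbf Y_h$ and $\mathbf Y_k'$. Interpolate linearly in $\ell$.

Let $V_\ell$ be the orthogonal complement of these vectors. Given the observations and $\mathbf y$, the density of $\mathbf u$ on $V_\ell$ is proportional to
$$\|\mathbf u\|^\ell\exp\big(-\tfrac{1+k}2\|\mathbf u\|^2+\mathbf b^T\mathbf u\big),\qquad\mathbf b=\|\mathbf m\|\mathbf a+\mathbf Y_k'.\tag{21}$$
This has three consequences.

First, the negative Laplacian of the log-density is at most $(1+k)\dim V_\ell$. By the Cramér–Rao inequality, the posterior covariance has trace at least $p/(1+k)$. Hence
$$\partial_kF_n\le v_u-c/(1+k)+o(1).\tag{22}$$

Second, given $\|\mathbf u\|$, the density of $\hat{\mathbf u}$ relative to the uniform law on the sphere of $V_\ell$ is at most $e^{\|\mathbf u\|\|\mathbf b\|}$. Under that uniform law, $(1-(\hat{\mathbf u}^T\hat{\mathbf u}')^2)^{-p/4}$ has bounded mean. For bounded $k$, Hölder's inequality gives
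$$\mathbb E\,(1-(\hat{\mathbf u}^T\hat{\mathbf u}')^2)^{-1}\le C\,\mathbb E\,e^{4\|\mathbf u\|\|\mathbf b\|/p}\le C.\tag{23}$$

Third, up to a factor independent of $k$, the density of the observations is a mixture over $\mathbf y$ of the integrals of (21). The logarithm of this mixture has gradient $O(n)$ with respect to rotations of $V_\ell$, and $O(\sqrt n)$ with respect to the two channels. Write $V_\ell=\ker\mathbf L$, where $\mathbf L=\mathbf L_0(\mathbf I-\hat{\mathbf u}\hat{\mathbf u}^T)$ and $\mathbf L_0$ is standard Gaussian. Since $\ell\le d$, we have $\|\mathbf L^+\|=O(n^{-1/2})$. The gradient in $(\mathbf L_0,\mathbf z)$ is thus $O(\sqrt n)$. As in Step 2 of Appendix B, the variance is $O(n)$, so Lemma 3 applies in $k$.

The increment of $nF_n/2$ from $\ell$ to $\ell+1$ is the mean divergence of the predictive law of the next vector from $\mathcal N(\mathbf 0,\mathbf I)$. The Gaussian likelihood ratios with covariances $\mathbf I-\mathbf e\mathbf e^T$ and $\mathbf I-\mathbf e'\mathbf e'^T$ have $L^2$ inner product $N(\mathbf e^T\mathbf e')$, where $N(x)=(1-x^2)^{-1/2}$. Apply this to $r\hat{\mathbf u}$ and let $r\uparrow1$. By (23), the predictive law has an $L^2$ density, and the increments are bounded.

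Let $\mathbf e$ be the posterior mean of $\hat{\mathbf u}$. The mean squared $L^2$ distance between the predictive density and that of $\mathcal N(\mathbf 0,\mathbf I-\mathbf e\mathbf e^T)$ is
$$\mathbb E\big[N(\hat{\mathbf u}^T\hat{\mathbf u}')-2N(\hat{\mathbf u}^T\mathbf e)+N(\|\mathbf e\|^2)\big].$$
By Lemma 3, all three arguments equal $\partial_kF_n/v_u+o(1)$ in probability, on average over $k$. By (23) and Jensen's inequality, the three terms are uniformly integrable. The distance therefore tends to zero on average over $k$. So does the difference of the two divergences, because $x\log x$ has subquadratic growth.

Every subsequential limit $F$ of $F_n$ consequently satisfies, almost everywhere,
$$\partial_tF=\Xi(\partial_kF),\qquad\Xi(q)=-\delta\big[q/v_u+\log(1-q/v_u)\big].$$
Here we used that derivatives of convergent convex functions converge almost everywhere. By (22), Lemma 4 applies on $[0,v_u)$ and gives
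$$F(1,0)=\sup_{k\ge0}\{F(0,k)-kv_u+\delta\log(1+kv_u/\delta)\}.\tag{24}$$

At $\ell=0$, the two channels observe the labels with total signal-to-noise ratio $h+s$, where $s=\rho k/(1+k)$. Labels with fixed counts can be coupled to independent labels so that the difference has entropy $o(n)$. The mutual informations then agree up to $o(n)$, and
$$F(0,k)=kv_u-\log(1+k)-vs+\psi(h+s).$$
Substitution in (24) gives the right side of (20).

Finally, the law of the $d$ vectors given $V$ does not involve $\mathbf y$ or $\mathbf m$. So $F_n(1,0)-G_n(0,h)$ depends only on $n$ and $p$. The case $\mathbf m=\mathbf 0$ shows that it tends to zero. This proves (20).

### C. Unequal covariances

By Lemmas 2 and 3, every subsequential limit $G$ of $G_n$ satisfies Lemma 4 with $\mathcal I=[0,v]$ and $\Xi(t,q)=2tq\,\sigma_\Sigma(t^2q)$. This function is convex and nondecreasing in $q$, since the coefficients in (3) are nonnegative. Its integral in $t$ is $\xi(q)=\int_0^q\sigma_\Sigma$.

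Write $\psi(s)=\sup_{r\in[0,v]}\{rs-\psi^*(r)\}$, and put
$$f(r)=\int_0^r\sigma=\xi(r)+\sup_s\{rs-J(s)\},$$
where the supremum is read as $0$ if $\rho=0$. Insert (20) in Lemma 4 and exchange the suprema. Since a convex function is the supremum of its tangents,
$$G(1,0)=\sup_{r\in[0,v]}\{f(r)-\psi^*(r)\}=\max_{q\in[0,v]}\{\psi(\sigma(q))+f(q)-q\sigma(q)\}.$$

When all labels are known, $\psi(s)=vs$ and this value is $f(v)$. The mutual information between $\mathbf y$ and $V$ is the difference of the two expected log-densities. Therefore
$$n^{-1}H(\mathbf y\mid V)\to\mathsf H(0)-\tfrac12[f(v)-G(1,0)]=\max\mathcal P.\qquad∎$$

## Appendix D. Proof of Theorem 1(b)

We recover the error from the entropy by differentiating with respect to side information, in the spirit of [21].

Consider the channel that outputs $1$ with probability $zy$, and $0$ otherwise. If $y\sim{\rm Bernoulli}(\eta)$, its mutual information is
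$$\varphi_z(\eta)=-z\eta\log\eta+\sum_{k\ge2}\frac{z^k(\eta-\eta^k)}{k(k-1)}.$$
The closed span of these functions contains every $\eta-\eta^k$. It thus contains every continuous function vanishing at $0$ and $1$. Given $\varepsilon>0$, choose $z_1,\dots,z_M$ so that a linear combination of the $\varphi_{z_j}$ is uniformly within $\varepsilon$ of $\min(\eta,1-\eta)$.

For each unlabeled point and each $j$, independently reveal an output of channel $j$ with probability $\gamma_j$. Given these outputs, the labels are independent with finitely many different priors. By the general form of Theorem 1(a), the normalized conditional entropy $\mathcal H_n(\boldsymbol\gamma)$ converges to $\mathcal H(\boldsymbol\gamma)=\max_q\mathcal P_{\boldsymbol\gamma}(q)$. Here $\mathcal P_{\boldsymbol\gamma}$ is (5) with the same side information added to the scalar channel.

Let $\eta_j$ be the posterior probability of the test label given everything except its own $j$th output. By exchangeability,
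$$\partial_j\mathcal H_n=-\frac{n_u}n\,\mathbb E\,\varphi_{z_j}(\eta_j).$$
This is nondecreasing in $\gamma_j$, because further conditioning reduces the entropy of that output. Thus $\mathcal H_n$ is convex in each coordinate.

The limit $\mathcal H$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, $\partial_j\mathcal H_n\to\partial_j\mathcal H=\partial_j\mathcal P_{\boldsymbol\gamma}(q_{\boldsymbol\gamma})$ for any maximizer $q_{\boldsymbol\gamma}$. So each $\mathbb E\varphi_{z_j}(\eta_j)$ converges to its scalar counterpart at $s=\sigma(q_{\boldsymbol\gamma})$.

Let $\epsilon_n(\boldsymbol\gamma)$ be the optimal error when side information is given for the training points only. The test point has an output with probability at most $\sum\gamma_j$. Therefore
$$\limsup_n|\epsilon_n(\boldsymbol\gamma)-\mathcal E(\sigma(q_{\boldsymbol\gamma}))|\le2\varepsilon+C_\varepsilon\textstyle\sum_j\gamma_j.\tag{25}$$
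As $\boldsymbol\gamma\to\mathbf 0$, all limit points of $q_{\boldsymbol\gamma}$ maximize $\mathcal P$. Since $\epsilon_n^\star\ge\epsilon_n(\boldsymbol\gamma)$, letting $\varepsilon\to0$ gives the lower bound.

For the upper bound, reduce all three sample sizes by a factor $1-\zeta$. The reduced problem with side information can be simulated from the original data. At each position selected for side information, draw a Bernoulli$(\pi)$ label and insert an unused labeled point of that class. Since $\lambda_0,\lambda_1>0$, for small $\boldsymbol\gamma$ enough points are available with probability tending to one.

This simulation is affine invariant. So $\epsilon_n^\star$ is at most the optimal error of the reduced problem, up to $o(1)$. Apply (25) to that problem, and let $\boldsymbol\gamma\to\mathbf 0$, $\varepsilon\to0$ and $\zeta\to0$ in this order. Since $\sigma$ and $\mathcal P$ are continuous in $(q,c)$, the upper bound follows. ∎

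## Appendix E. Proof of Theorem 4

Invariance follows from the definition of $\mathbf M$, and the recursion makes $O(K^T)$ calls. We work in the coordinates (1).

We first show that step 3 tolerates any dependence of the weights on the data. Condition on the true labels. Consider deterministic grid-valued $b$ satisfying
$$\bar b\to0,\qquad\overline{ab}\to q,\qquad\overline{b^2}\to q.\tag{26}$$
Centering and the means change $\mathbf S/n$ and $\mathbf C/n$ by bounded rank and bounded norm. They thus change $\mathbf M$ by $O(p^{-1/2})$ in Frobenius norm, and can be ignored. By Lemma 1(i), the cutoff is then inactive with high probability. Lemma 1(ii) gives
$$\tfrac12\|\mathbf M\|_F^2\to\sigma(q),\qquad\tfrac12{\rm Tr}\,\mathbf D\mathbf M\to\sigma(q).\tag{27}$$

With high probability, the spectrum of $\mathbf C/n$ lies in a fixed compact subset of $(0,\infty)$. This event does not involve $b$. On it, $\|\mathbf M\|=O(p^{-1/2})$ for every $b$, and $\mathbf M$ is a $C/n$-Lipschitz function of the underlying standard Gaussian matrix in Frobenius norm.

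Hence $\|\mathbf M\|_F$ and ${\rm Tr}\,\mathbf D\mathbf M$ have $Cn^{-3/4}$-Lipschitz extensions. Their deviations of size $x$ from the median have probability at most $2e^{-\varepsilon n^{3/2}x^2}$. There are only $e^{O(n\log\log n)}$ choices of $b$. So (27) also holds for data-dependent $b$ satisfying (26) in probability.

Now let $\mathbf x$ be an independent point of class $k$. Since $\|\mathbf M\|\to0$, its quadratic form is conditionally asymptotically Gaussian. By (27), its variance tends to $\sigma(q)$, and its mean is $\frac12{\rm Tr}\,\mathbf M+\alpha_k\sigma(q)+o(1)$. The average of $a_i$ on the fold set aside tends to zero, so step 4 removes the first term. The score thus has limiting law $\mathcal N(\alpha_k\sigma(q),\sigma(q))$.

It remains to check (26) with $q=q_{(t)}$, for any sequence of sets $\mathcal S$ missing a bounded number of folds. For $t=0$, this is the law of large numbers.

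Suppose that it holds at level $t-1$. Given the other folds, the soft labels within a fold are independent. The joint law of each with its true label converges to that of the scalar posterior mean and the label, at signal-to-noise ratio $s_{t-1}$. Including the labeled points, the fold averages of $b$, $ab$ and $b^2$ therefore tend to $0$, $q_{(t)}$ and $q_{(t)}$. The convergence is in $L^1$ and uniform over folds, so (26) holds at level $t$.

The final decision is the scalar Bayes rule at ratio $s_T$, so its limiting error is $\mathcal E(s_T)$. The right side of (6) is continuous, nondecreasing in $q$, and at least $q_{(0)}$. Its iterates therefore increase to the smallest solution. The last assertion follows from Theorem 1. ∎
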